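# Sketched Krylov methods without outlying Ritz values: Sharp worst-case bounds for matrix functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sketched Arnoldi approximation to $f(A)b$ interpolates $f$ at the sketched Ritz values, and its analysis has concentrated on those that leave the field of values. We determine how much can be lost when none of them does, assuming exact arithmetic and only that the sketch is an $\varepsilon$-subspace embedding. Let $f$ be analytic up to the level curve of radius $R>1$ of a convex set containing the field of values of $A$. Put $\ell=(R+1)/(R-1)$ and $\kappa=\sqrt{(1+\varepsilon)/(1-\varepsilon)}$. We prove that the classical Arnoldi error bound then holds up to the factor $2\kappa^{\ell}$, and that the exponent $\ell$ is optimal, even for symmetric matrices. We also construct an embedding for a symmetric tridiagonal matrix that never produces an outlying Ritz value, yet essentially squares the iteration count. For large $\ell$ and a rational function with $O(\varepsilon^{-2})$ poles, the unsketched method needs $O(\ell\log\ell)$ steps, while each of the first $c\,\varepsilon^2\ell^2$ sketched iterates has relative error at least $1/2$. The embeddings in our examples are tailored to the data.

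## 1 Introduction

Sketching reduces the cost of orthogonalization in Krylov subspace methods by replacing the Euclidean inner product with $\langle Su,Sv\rangle$, where $S$ is an $\varepsilon$-subspace embedding [1, 2]. For the evaluation of $f(A)b$, this gives the sketched Arnoldi approximation [3, 4]. It often follows the full Arnoldi approximation closely, although delays and failures have also been reported. The error bounds in [3, 4] involve the sketched projection of $A$, whose spectrum and field of values are hard to control.

Palitta, Schweitzer and Simoncini [5] write this projection as a rank-one modification of the Arnoldi matrix $\mathscr H_d$. In their bound, the region on which $f$ is examined must contain the field of values $F(\mathscr H_d)$, but only the eigenvalues of the modified matrix. These are the *sketched Ritz values*, and we call them *outliers* if they lie outside $F(\mathscr H_d)$. In [5, section 6] it is argued that distant outliers are harmless and that sketching should typically cause little delay. The case without outliers is singled out as the most favorable one. However, the bound uses the $d$th derivative of $f$ and is mainly suited to entire functions. Refined results for general $f$ are left open in [5, section 4], and the recent survey [6] still describes functions with singularities as less well understood.

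The closest further result we know is due to Timsit, Grigori and Balabanov [7]. They prove quasi-optimality for positive definite linear systems under the restriction $\varepsilon<\operatorname{cond}(A)^{-1/2}$, and they observe spikes in the error for realistic sketch sizes. Other recent work corrects the method so that it reproduces the Arnoldi iterates [8], treats restarted variants [9], or studies individual Ritz values under Gaussian sketching [10].

In this paper we determine the worst case when there are no outliers. Throughout, $0<\varepsilon<1$, $R>1$, and

$$
\kappa=\sqrt{\frac{1+\varepsilon}{1-\varepsilon}},\qquad \sigma=\log\kappa=\operatorname{artanh}\varepsilon,\qquad \ell=\frac{R+1}{R-1}. \tag{1.1}
$$

Here $\kappa$ is the usual bound on the condition number of the whitened basis, and $R^{-1}$ is the convergence factor in the classical Arnoldi bound. For the inverse of a symmetric positive definite matrix, $\ell$ is the square root of the condition number. Sketched GMRES loses at most a factor $\kappa$, so one might hope for a similar factor here. We show that the correct factor is $\kappa^\ell$.

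- At any step without outliers, the classical bound holds up to the factor $2\kappa^\ell$ (Theorem 3.2).
- The exponent $\ell$ cannot be replaced by $\eta\ell$ with $\eta<1$, even for symmetric $A$ (Theorem 4.3). This determines, up to constant factors, how many steps guarantee an accurate iterate for three standard functions (Corollaries 4.4 and 4.5). These examples concern one prescribed step.
- For suitable rational functions and large $\ell$, all of the first $c\,\varepsilon^2\ell^2$ iterates can be inaccurate, although no step has an outlier and the unsketched method needs only $O(\ell\log\ell)$ steps (Theorem 5.1).

The examples do not contradict the theorems of [5], and they make no claim about typical Gaussian or trigonometric sketches. They show that the embedding property and the absence of outliers do not imply a small delay.

Several of our tools are classical. The positivity property in section 2.3 underlies the Faber estimates of Beckermann and Reichel [11], and perturbation determinants are a standard tool for locating eigenvalues [12]. The examples use Bernstein–Szegő polynomials [13] and weights placed at alternation points, a device of Greenbaum [14]; see also [15]. The mechanism behind them is familiar from the Erdős–Turán theory [16]: a nearly extremal polynomial of degree $d$ can have a local excess of about $\sqrt d$ zeros. One norm estimate uses a periodization argument from Gabor analysis [17, chapter 6].

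Section 2 collects background material, and section 3 proves the upper bound. Its optimality is the subject of section 4, and the delay at every step that of section 5. Section 6 concludes. The two longer proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $T_j$, $U_j$ for the Chebyshev polynomials of the first and second kind. Exact arithmetic is assumed.

## 2 Background material

### 2.1 The full and sketched Arnoldi approximations

Let $A\in\mathbb R^{n\times n}$ and $\|b\|=1$, and assume that $\mathcal K_{d+1}=\operatorname{span}\{b,\dots,A^db\}$ has dimension $d+1$. The Arnoldi relation is

$$
A\mathscr U_d=\mathscr U_d\mathscr H_d+h\,u_{d+1}e_d^T,
$$

where $\mathscr U_{d+1}=[\mathscr U_d,u_{d+1}]$ has orthonormal columns and $h>0$. The sketched approximation does not depend on the Krylov basis used to compute it, so we may express it in this basis [5, section 5]:

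$$
f_d^{\rm fom}=\mathscr U_df(\mathscr H_d)e_1,\qquad
f_d^{\rm sk}=\mathscr U_df(\mathscr H_d+h\,ye_d^T)e_1,\qquad y=(S\mathscr U_d)^\dagger Su_{d+1}.
$$

Let $\chi_d$ and $\omega_d$ be the characteristic polynomials of $\mathscr H_d$ and $\mathscr H_d+h\,ye_d^T$. Let $\pi_d>0$ be the product of $h$ and the subdiagonal entries of $\mathscr H_d$.

We use the following standard facts; see, e.g., [9, section 3]. We have $f_d^{\rm sk}=p(A)b$, where $\deg p<d$ and $p$ interpolates $f$ at the zeros of $\omega_d$. Moreover,

$$
\chi_d(A)b=\pi_du_{d+1},\qquad \omega_d(A)b=\pi_d(u_{d+1}-\mathscr U_dy),\qquad h\,e_d^T(zI-\mathscr H_d)^{-1}e_1=\frac{\pi_d}{\chi_d(z)}. \tag{2.1}
$$

Thus $\chi_d$ minimizes $\|q(A)b\|$ over monic $q$ of degree $d$, and $\omega_d$ is the only such polynomial with $Sq(A)b\perp S\mathcal K_d$. The residuals of the two methods for the linear system with matrix $zI-A$ are

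$$
r_d^{\rm fom}(z)=\frac{\chi_d(A)b}{\chi_d(z)},\qquad r_d^{\rm sk}(z)=\frac{\omega_d(A)b}{\omega_d(z)}.
$$

If $f$ is analytic on and inside a contour $\Gamma$ that encloses the eigenvalues of $A$ and the zeros of $\omega_d$, then

$$
f(A)b-f_d^{\rm sk}=\frac1{2\pi i}\int_\Gamma f(z)(zI-A)^{-1}r_d^{\rm sk}(z)\,dz. \tag{2.2}
$$

The analogous formula holds for $f_d^{\rm fom}$. Both methods are invariant under affine changes of the variable.

### 2.2 Subspace embeddings

A matrix $S$ is an *$\varepsilon$-embedding* of a subspace $\mathcal V$ if

$$
(1-\varepsilon)\|v\|^2\le\|Sv\|^2\le(1+\varepsilon)\|v\|^2\qquad\text{for all }v\in\mathcal V.
$$

Equivalently, $|\langle Su,Sv\rangle-\langle u,v\rangle|\le\varepsilon\|u\|\|v\|$ on $\mathcal V$. The next lemma describes the polynomials that can occur as $\omega_d$. Its first part is a form of Wielandt's inequality, and the same constant appears in [10].

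**Lemma 2.1.** *(a) If $S$ is an $\varepsilon$-embedding of $\mathcal K_{d+1}$, then $\|y\|=\sinh\sigma_d$ and $\|\omega_d(A)b\|=\cosh\sigma_d\,\|\chi_d(A)b\|$ for some $\sigma_d\in[0,\sigma]$.*

*(b) If a real monic polynomial $q$ of degree $d$ satisfies $\|q(A)b\|\le\cosh\sigma\,\|\chi_d(A)b\|$, then $\omega_d=q$ for some $\varepsilon$-embedding $S$ of $\mathbb R^n$.*

*Proof.* (a) Let $v=u_{d+1}-\mathscr U_dy$. Since $Sv\perp S\mathscr U_dy$, we have $\|y\|^2=|\langle v,\mathscr U_dy\rangle|\le\varepsilon\|v\|\|y\|$. Now use $\|v\|^2=1+\|y\|^2$ and (2.1).

(b) Let $v=q(A)b/\|q(A)b\|$ and $v'=\langle v,u_{d+1}\rangle u_{d+1}-v$. Since $\langle v,u_{d+1}\rangle\ge1/\cosh\sigma$, we have $\|v'\|\le\varepsilon$. A suitably scaled Householder reflector $E$ is symmetric and satisfies $Ev=v'$ and $\|E\|=\|v'\|$. Then $S=(I+E)^{1/2}$ is an $\varepsilon$-embedding, and $S^TSv$ is a multiple of $u_{d+1}$. Hence $Sv\perp S\mathcal K_d$. ∎

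**Remark 2.2.** Our examples use square matrices $S$ that embed the whole space. They can be turned into examples with a reduction of dimension. Replace $A$, $b$ and $S$ by $\operatorname{diag}(A,0)$, $[b;0]$ and $\operatorname{diag}(S,S_0)$, where $S_0$ is any oblivious $\varepsilon$-embedding. The iterates are only padded with zeros, and the new sketch is oblivious with the same parameters as $S_0$. Assuming obliviousness therefore does not exclude the examples.

### 2.3 Level curves and matrix functions with positive real part

Let $W\subset\mathbb C$ be compact and convex, with more than one point. Let $\Psi$ map $|w|>1$ conformally onto $\mathbb C\setminus W$, with $\Psi(\infty)=\infty$. The level curve of radius $R$ is $\Gamma_R=\{\Psi(w):|w|=R\}$. For $W=[-1,1]$ it is an ellipse with rightmost point

$$
z_R=\frac{R+R^{-1}}2=\frac{\ell^2+1}{\ell^2-1}.
$$

We will often use that $2/\ell\le\log R=2/\ell+O(\ell^{-3})$.

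Denote by $\mathcal C$ the class of square matrix functions that are analytic for $1<|w|\le\infty$, have positive definite Hermitian part, and equal $I$ at infinity. This class is closed under inversion and under compression to a subspace.

If $C=I+\sum_{k\ge1}C_kw^{-k}$ belongs to $\mathcal C$, then Carathéodory's inequality holds:

$$
\|C_k\|\le2. \tag{2.3}
$$

Indeed, for $r>1$, the matrix $r^{-k}C_k$ is a Fourier coefficient of the positive definite function $(C+C^*)(re^{it})$, whose mean is $2I$.

Since $W$ is starlike with respect to each $\lambda\in W$, the function $w\Psi'(w)/(\Psi(w)-\lambda)$ has positive real part [18, section 2.2], and so does its reciprocal. Taking Rayleigh quotients gives

$$
C_M(w):=\frac{\Psi(w)I-M}{w\Psi'(w)}\in\mathcal C\qquad\text{whenever }F(M)\subseteq W. \tag{2.4}
$$

## 3 An error bound in the absence of outliers

We first bound the effect of the rank-one modification by a single scalar analytic function.

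**Proposition 3.1.** *Let $F(A)\subseteq W$, and let $S$ be an $\varepsilon$-embedding of $\mathcal K_{d+1}$. There is a function $a$, analytic for $1<|w|\le\infty$, with $|a|\le1$ and $a(\infty)\ge1/\kappa$, that vanishes exactly where $\omega_d(\Psi(w))$ does. At all other points,*

$$
\|r_d^{\rm sk}(z)\|\le\frac2{|a(w)|}\,\|r_d^{\rm fom}(z)\|,\qquad z=\Psi(w).
$$

*Proof.* Let $M=\mathscr U_{d+1}^TA\mathscr U_{d+1}$, so that $C=C_M\in\mathcal C$ by (2.4). Partition $C$ with a leading $d\times d$ block, and form its principal pivot transform

$$
P=\begin{bmatrix}C_{11}^{-1}&-C_{11}^{-1}C_{12}\\ C_{21}C_{11}^{-1}&C_{22}-C_{21}C_{11}^{-1}C_{12}\end{bmatrix}.
$$

The relation $C[p_1;p_2]=[q_1;q_2]$ is equivalent to $P[q_1;p_2]=[p_1;q_2]$, and the two associated quadratic forms have the same real part. Hence $P\in\mathcal C$. Its lower left block is

$$
P_{21}(w)=-h\,e_d^T(zI-\mathscr H_d)^{-1}. \tag{3.1}
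$$

The determinant formula for a rank-one modification therefore gives $\omega_d(z)/\chi_d(z)=1+P_{21}(w)y$.

Write $y=\sinh\sigma_d\,\widehat y$ with $\|\widehat y\|=1$, and put $K=\cosh\sigma_d$. Let $Z\in\mathcal C$ be the $2\times2$ compression of $P$ to the orthonormal pair $[\widehat y;0]$, $e_{d+1}$. The matrix

$$
Y=\begin{bmatrix}0&-1\\1&0\end{bmatrix}+\sinh\sigma_d\,Z
$$

has positive semidefinite Hermitian part, and $Y_{21}=\omega_d/\chi_d$. Its Cayley transform

$$
(KI-Y)(KI+Y)^{-1}=2K(KI+Y)^{-1}-I
$$

is a contraction. Up to sign, the $(2,1)$ entry of this contraction is

$$
a=\frac{2K\,Y_{21}}{\det(KI+Y)}.
$$

Thus $|a|\le1$. The function $a$ has the stated zeros, because $\chi_d$ has none outside $W$. At infinity,

$$
a(\infty)=\frac{2K}{e^{2\sigma_d}+1}=e^{-\sigma_d}\ge\frac1\kappa.
$$

Finally, the eigenvalues of $Y$ have nonnegative real parts, so $|\det(KI+Y)|\ge K^2$ and $|a|\le2|Y_{21}|/K$. By Lemma 2.1(a), the ratio of the residual norms is $K/|Y_{21}|\le2/|a|$. ∎

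**Theorem 3.2.** *Let $F(A)\subseteq W$, let $S$ be an $\varepsilon$-embedding of $\mathcal K_{d+1}$, and assume that the sketched Ritz values at step $d$ lie in $W$. Then*

$$
\|r_d^{\rm sk}(z)\|\le2\kappa^{\ell}\,\|r_d^{\rm fom}(z)\|,\qquad z\in\Gamma_R. \tag{3.2}
$$

*If $f$ is analytic on and inside $\Gamma_R$, then*

$$
\|f(A)b-f_d^{\rm sk}\|\le2\kappa^{\ell}\cdot4\ell\,R^{-d}\max_{\Gamma_R}|f|. \tag{3.3}
$$

*Proof.* The function $a$ of Proposition 3.1 has no zeros. Hence $-\log|a|$ is nonnegative and harmonic, with value at most $\sigma$ at infinity. By Harnack's inequality it is at most $\sigma\ell$ on $|w|=R$, which proves (3.2).

Let $v=\omega_d(A)b/\|\omega_d(A)b\|$. By (2.1) and (3.1), $\|r_d^{\rm fom}(\Psi(w))\|=|P_{21}(w)e_1|$. Substituting $z=\Psi(w)$ with $w=Re^{it}$ in (2.2), we obtain

$$
\|f(A)b-f_d^{\rm sk}\|\le2\kappa^\ell\max_{\Gamma_R}|f|\cdot\frac1{2\pi}\int_0^{2\pi}\|C_A(w)^{-1}v\|\,|P_{21}(w)e_1|\,dt.
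$$

The function $P_{21}e_1$ vanishes to order $d$ at infinity. By (2.3) and Parseval's identity, the mean squares of the two factors in the integrand are at most $4/(1-R^{-2})$ and $4R^{-2d}/(1-R^{-2})$. The Cauchy–Schwarz inequality and $1/(1-R^{-2})\le\ell$ give (3.3). ∎

For the full method, the same calculation gives (3.3) without the factor $2\kappa^\ell$, which is a bound of the classical type [11]. The hypothesis of the theorem holds at every step without outliers, since $F(\mathscr H_d)\subseteq F(A)$.

To compare with [5], take $f(\lambda)=1/(z-\lambda)$ with $z>1$, and the tridiagonal matrix of section 5. The bound in [5, section 5] contains the factor $\pi_d\max|f^{(d)}|/d!$. Even without outliers, this factor grows exponentially in $d$ when $z<3/2$. In contrast, (3.3) gives geometric convergence for every $z>1$.

**Remark 3.3.** For $R>\kappa$ no assumption on the sketched Ritz values is needed. The Schwarz–Pick lemma gives $|a(w)|\ge(R-\kappa)/(\kappa R-1)$ for $|w|\ge R$. Hence (3.2) and (3.3) hold with $(\kappa R-1)/(R-\kappa)$ in place of $\kappa^\ell$.

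## 4 Optimality of the exponent

To a positive measure $\mu$ with finite real support we associate a matrix $A$ and a vector $b$. The matrix is diagonal and holds the support points, and the vector holds the square roots of the normalized masses. Then $\|q(A)b\|=\|q\|_\mu/\|1\|_\mu$, where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$.

The next lemma makes a prescribed polynomial nearly minimal, as Lemma 2.1(b) requires, while keeping its norm bounded below.

**Lemma 4.1.** *Let $q=q_0T_d+\text{(terms of lower degree)}$ be real with $q_0>0$, let $\tau>0$, and define $\gamma$ by*

$$
\frac1{2\pi}\int_0^{2\pi}\log\sqrt{q(\cos t)^2+\tau^2}\,dt=\log\frac{q_0}2+\gamma. \tag{4.1}
$$

*Then $\gamma>0$, and there is a probability measure $\mu$ on $d+1$ points of $[-1,1]$ such that*

$$
\|q\|_\mu^2+\tau^2=\cosh^2\gamma\,\min_{\deg v<d}\|q-v\|_\mu^2. \tag{4.2}
$$

*In particular, $\|q\|_\mu\ge\tau/\sinh\gamma$.*

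*Proof.* By the Fejér–Riesz theorem [13, section 1.2], $q(\cos t)^2+\tau^2=|\rho(e^{it})|^2$ for a real polynomial $\rho$ of degree $2d$ with $\rho(0)>0$ and no zeros in the closed unit disk. By (4.1), $\rho(0)=q_0e^\gamma/2$. Comparing the coefficients of $e^{2idt}$ shows that the leading coefficient of $\rho$ is $q_0e^{-\gamma}/2$. The location of the zeros forces $\gamma>0$.

Define a polynomial $p$ of degree $d$ by

$$
p(\cos t)=\operatorname{Re}\big(e^{-idt}\rho(e^{it})\big).
$$

Its coefficient of $T_d$ is $q_0\cosh\gamma$. As $t$ goes from $0$ to $\pi$, the argument of $e^{-idt}\rho(e^{it})$ goes from $0$ to $-d\pi$. Hence there are points $1=\lambda_0>\dots>\lambda_d=-1$ with

$$
p(\lambda_j)=(-1)^j\sqrt{q(\lambda_j)^2+\tau^2}.
$$

Let $\Omega(\lambda)=\prod_j(\lambda-\lambda_j)$, and give $\lambda_j$ a mass proportional to the positive number $1/(p(\lambda_j)\Omega'(\lambda_j))$.

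For $\deg v<d$, the integral $\int pv\,d\mu$ is a multiple of the divided difference $v[\lambda_0,\dots,\lambda_d]=0$. The minimum in (4.2) is therefore $\|p\|_\mu^2/\cosh^2\gamma$. Since $\|p\|_\mu^2=\|q\|_\mu^2+\tau^2$, this proves (4.2). The last assertion follows by taking $v=0$. ∎

**Example 4.2.** For $W=[-1,1]$ and every fixed $R$, the constant in (3.2) is optimal within the factor $4\cosh\sigma$.

To see this, take $q(\lambda)=(\lambda-1)^d$, $z=z_R$ and $\zeta=1/R$, and put

$$
\varphi(t)=\tfrac12\log\big(1+\tau^2/q(\cos t)^2\big).
$$

Since $\zeta^dq(z)=2^{-d}(1-\zeta)^{2d}$, the number $\gamma$ is the mean of $\varphi$, and $\log\big(\rho(\zeta)/(\zeta^dq(z))\big)$ is the Poisson integral of $\varphi$ at $\zeta$. Choose $\tau$ so that $\gamma=\sigma$. By (4.2) and Lemma 2.1(b), we can arrange that $\omega_d=q$.

As $d\to\infty$, the condition $\gamma=\sigma$ forces $\tau^{1/d}\to0$. Thus $\varphi$ concentrates at $t=0$, and its Poisson integral at $\zeta$ tends to $\sigma\ell$. In

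$$
2p(z)=\zeta^{-d}\rho(\zeta)+\zeta^d\rho(1/\zeta),
$$

the first term is positive, and so is the second, because their product is $q(z)^2+\tau^2$. Since $\chi_d$ is a multiple of $p$,

$$
\frac{\|r_d^{\rm sk}(z)\|}{\|r_d^{\rm fom}(z)\|}=\frac{\|q\|_\mu}{\|p\|_\mu}\cdot\frac{p(z)}{q(z)}\ge\frac{\kappa^\ell-o(1)}{2\cosh\sigma}.
$$

This example only concerns the ratio of the residuals, and its sketched Ritz values lie in $F(A)$ but not in $F(\mathscr H_d)$. The next theorem bounds the residual itself and has no outliers. It is proved in the appendix.

**Theorem 4.3.** *Fix $\varepsilon\in(0,1)$ and $\beta>0$. Let $\ell$ be sufficiently large and $d=\lceil\beta^2\sigma\ell^2/2\rceil$. There are a symmetric matrix $A$ of order $d+3$ with $F(A)=[-1,1]$, a unit vector $b$, and an $\varepsilon$-embedding $S$ of $\mathbb R^{d+3}$ such that step $d$ has no outliers and*

$$
\|r_d^{\rm sk}(z)\|\ge R^{-d}\,\kappa^{\frac\beta{1+\beta}\ell}\,e^{-O(\sqrt\ell)},\qquad z_R\le z\le z_R+\ell^{-3}. \tag{4.3}
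$$

*The implied constant depends only on $\varepsilon$ and $\beta$.*

For $f(\lambda)=1/(z_R-\lambda)$, the error is at least $\|r_d^{\rm sk}(z_R)\|/(z_R+1)$. On the other hand, (3.3) applies to this function with $\ell+1$ in place of $\ell$. On that level curve $|f|=O(\ell^3)$, and $R^{-d}$ changes by a bounded factor. Since $\beta$ is arbitrary, $\kappa^\ell$ cannot be replaced in (3.3) by $\kappa^{\eta\ell}$ with $\eta<1$, even at the price of a factor polynomial in $d$ and $\ell$.

We now translate the two theorems into numbers of steps. In both corollaries, $\varepsilon$ is fixed, $\|b\|=1$, $S$ is an $\varepsilon$-embedding of the Krylov space of dimension $d+1$, and step $d$ has no outliers.

**Corollary 4.4.** *Under these assumptions, consider the sketched approximation to $B^{-1}b$ or $B^{-1/2}b$, where $B$ is symmetric positive definite and $\operatorname{cond}(B)\to\infty$.*

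*(a) If $d\ge\alpha\sigma\operatorname{cond}(B)$ with a fixed $\alpha>1/2$, the relative error tends to zero.*

*(b) For $d=\lceil\sigma\operatorname{cond}(B)/6\rceil$, the relative error can tend to infinity.*

*Proof.* After scaling, $B=z_RI-A$ with $F(A)=[-1,1]$ and $\ell^2=\operatorname{cond}(B)$. The norm of the exact result lies between a positive constant and $\ell^2$.

By (3.3) with $\ell+1$ in place of $\ell$, the error is $O(\ell^4\kappa^\ell e^{-2d/(\ell+1)})$. This proves (a).

For (b), take $\beta=1/\sqrt3$ in Theorem 4.3. The right-hand side of (4.3) is $\kappa^{\eta\ell}e^{-O(\sqrt\ell)}$ with $\eta=1/(1+\sqrt3)-1/3>0$, which settles the case of $B^{-1}$. For $B^{-1/2}$, the Stieltjes representation shows that the error equals

$$
\frac1\pi\int_{z_R}^\infty\frac{(z-z_R)^{-1/2}}{\omega_d(z)}\,(zI-A)^{-1}\,dz\;\omega_d(A)b.
$$

The matrices in the integrand commute and are positive definite. Restricting the integral to $[z_R,z_R+\ell^{-3}]$ therefore gives the lower bound (4.3), up to a power of $\ell$. ∎

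**Corollary 4.5.** *Under the same assumptions, consider the sketched approximation to $\exp(-B)b$, where $B$ is symmetric with spectrum in $[0,\Lambda]$ and $\Lambda\to\infty$.*

*(a) If $d\ge(\sigma\Lambda^2)^{1/3}$, the absolute error tends to zero.*

*(b) There are data with $d\ge(\sigma\Lambda^2)^{1/3}/21$ for which it tends to infinity.*

*Proof.* (a) Use (3.3) with $W=[0,\Lambda]$ and $\Lambda=2\sigma\ell^3$. The maximum of $|e^{-z}|$ on $\Gamma_R$ is $\exp(\Lambda/(\ell^2-1))=O(\kappa^{2\ell})$. Moreover, $d\log R\ge2\cdot4^{1/3}\sigma\ell>3.1\,\sigma\ell$. The error is thus $O(\ell\kappa^{-\ell/10})$.

(b) Let $\Lambda=4\sigma\ell^3$, and take the data of Theorem 4.3 with $\beta=1/2$. Then $d\ge\sigma\ell^2/8\ge(\sigma\Lambda^2)^{1/3}/21$. Let $E(t)$ be the error for the function $e^{t(\lambda-1)}$. By linearity,

$$
\int_0^\infty e^{-(z_R-1)t}E(t)\,dt=(z_RI-A)^{-1}r_d^{\rm sk}(z_R),
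$$

and this vector has norm at least $\kappa^{\ell/12}e^{-O(\sqrt\ell)}$.

By (3.3) with $2\ell$ in place of $\ell$, the integrand has norm at most $16\ell\kappa^{2\ell}e^{-3t/(2\ell^2)}$. The range $t>\Lambda/2$ thus contributes $O(\ell^3\kappa^{-\ell})$. Hence $\|E(t)\|\ge\kappa^{\ell/12}e^{-O(\sqrt\ell)}$ for some $t\in(0,\Lambda/2]$. Take $B=t(I-A)$. ∎

For a fixed tolerance, the unsketched method needs $O(\sqrt{\operatorname{cond}(B)}\log\operatorname{cond}(B))$ steps in the first setting. It needs $O(\sqrt\Lambda)$ steps in the second [19].

## 5 A delay that affects every iteration

The examples of section 4 do not exclude that an earlier iterate is accurate. For a single linear system, one necessarily is. The vectors $Sr_j^{\rm sk}(z)$ are orthogonal, and the usual relation between Galerkin and minimal residuals gives

$$
\min_{0\le j\le d}\|r_j^{\rm sk}(z)\|\le\kappa\sqrt{d+1}\,\|r_d^{\rm fom}(z)\|;
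$$

see [20, section 4.6] and [21].

This suggests that the loss might be confined to spikes, which a stopping criterion could avoid. That is false for functions with several singularities, because the good steps can differ from one singularity to another.

**Theorem 5.1.** *Let $A=\frac12\operatorname{tridiag}(1,0,1)\in\mathbb R^{n\times n}$ and $b=e_1$. There are absolute constants $c,C>0$ with the following property. For every $\varepsilon\in(0,1)$ there exist an integer $N\le C\varepsilon^{-2}$, a number $\ell_0$, and for every $n$ an $\varepsilon$-embedding $S$ of $\mathbb R^n$, such that:*

*(a) At every step $d<n$, the sketched Ritz values are real and simple and lie in $F(\mathscr H_d)$.*

*(b) Let $\ell\ge\ell_0$, $n\ge\ell^2$, and*

$$
f(\lambda)=\frac1{T_{2N}(\lambda)+\cosh(2N\log R)},
$$

*a function whose $2N$ poles lie on the level curve $\Gamma_R$ of $[-1,1]$. Then*

$$
\|f(A)b-f_d^{\rm fom}\|\le2\sqrt\ell\,R^{-d}\,\|f(A)b\|\qquad\text{for all }d<n, \tag{5.1}
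$$

$$
\|f(A)b-f_d^{\rm sk}\|\ge\tfrac12\,\|f(A)b\|\qquad\text{for all }d\le c\,\varepsilon^2\ell^2. \tag{5.2}
$$

The proof is in the appendix. At step $d$ we make $\omega_d$ smaller than $\chi_d$, by a factor exponential in $\sqrt{d/N}$, near one conjugate pair of poles. The chosen pair changes cyclically with $d$. Each location is then perturbed only once in $N$ steps, so one embedding with distortion $O(N^{-1/2})$ realizes all these polynomials simultaneously. This embedding does not depend on $R$.

Since $A$ is symmetric, the truncated Arnoldi method with truncation length two is the Lanczos method. By (5.1), it converges in $O(\ell\log\ell)$ steps. Sketching the same basis raises the count to at least $c\,\varepsilon^2\ell^2$. Theorem 3.2, applied with $2\ell$ in place of $\ell$, shows that $O(\sigma\ell^2)$ steps suffice. For fixed $\varepsilon$, the order $\ell^2$ is therefore exact.

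## 6 Conclusions

At steps without outlying Ritz values, the sketched Arnoldi method satisfies the classical error bound for analytic functions up to the factor $2\kappa^\ell$. The exponent $\ell$ is optimal among $\varepsilon$-embeddings. The loss can persist through all iterations up to order $\ell^2$, so that the iteration count is essentially squared. An explanation of the small delays usually seen in practice must therefore use more information, such as the distribution of the sketch or further structure of the problem.

Two quantitative questions remain. One is the best constant between $1/6$ and $1/2$ in Corollary 4.4. The other is whether a delay at every step can have length of order $\varepsilon\ell^2$ for small $\varepsilon$, as Theorem 3.2 would allow, rather than $\varepsilon^2\ell^2$.

## Appendix: Proofs

Write $x=\log R$. For $\nu>0$ let

$$
k_\nu(\zeta)=\frac{1+e^{-\nu}\zeta}{1-e^{-\nu}\zeta}.
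$$

This function has positive real part for $|\zeta|<e^\nu$. For $|\zeta|\le1$ and $s\ge0$,

$$
\tanh\frac\nu2\le\operatorname{Re}k_\nu(\zeta)\le\coth\frac\nu2\le\frac2\nu+1,\qquad k_\nu(e^{-s})\ge\frac2{\nu+s}. \tag{A.1}
$$

We also use the following fact. If a real polynomial $a$ has no zeros in the closed unit disk and $j>\deg a$, then $\zeta^ja(1/\zeta)/a(\zeta)$ is a finite Blaschke product that vanishes at $0$.

### Proof of Theorem 4.3

All estimates are for $\ell\to\infty$, with $\varepsilon$ and $\beta$ fixed.

*Step 1: the polynomial.* Put $\delta=\ell^{-1/2}$, $\nu=2/(\beta\ell)$, and

$$
g(\zeta)=\exp\big(-(\sigma-2\delta)k_\nu(\zeta)-\delta k_\nu(-\zeta)\big).
$$

We may assume $\sigma\ge3\delta$. Since $|g|\le1$ for $|\zeta|<e^\nu$, the $j$th Taylor coefficient of $g$ has modulus at most $e^{-\nu j}$.

Let $a(\zeta)=\sum_{j<d}a_j\zeta^j$ be the Taylor polynomial of $g$. Since $\nu d\ge\beta\sigma\ell$, we have on the closed unit disk

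$$
|a-g|=O(\ell e^{-\beta\sigma\ell}),\qquad e^{-(\sigma-\delta)(\beta\ell+1)}\le|g|\le e^{-(\sigma-\delta)\tanh(\nu/2)}.
$$

Hence $|a/g-1|=O(\ell e^{-\beta\sqrt\ell})$. For large $\ell$ it follows that $0<|a|\le\min\{1,2|g|\}$ on this disk. Also $a_0=e^{\delta-\sigma}$.

Define $q=\sum_{j<d}a_jT_{d-j}$ and the Blaschke product $\mathcal B(\zeta)=\zeta^{2d}a(1/\zeta)/a(\zeta)$. Then

$$
q\Big(\frac{\zeta+\zeta^{-1}}2\Big)=\zeta^{-d}a(\zeta)\,\frac{1+\mathcal B(\zeta)}2,\qquad0<|\zeta|\le1. \tag{A.2}
$$

Since $|\mathcal B|<1$ in the open disk, all zeros of $q$ lie in $[-1,1]$.

*Step 2: the measure.* Apply Lemma 4.1 with $\tau=\sinh\delta$. For $\zeta=e^{it}$, (A.2) gives

$$
q(\cos t)^2+\tau^2\le\tfrac14|1+\mathcal B|^2+\sinh^2\delta=\tfrac14|e^\delta+e^{-\delta}\mathcal B|^2.
$$

As $\mathcal B(0)=0$, the left-hand side of (4.1) is at most $\delta-\log2$. Hence $\gamma\le\delta-\log a_0=\sigma$. The resulting measure $\mu$ satisfies $\|q\|_\mu\ge\delta/\sinh\sigma$.

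*Step 3: enlarging $F(\mathscr H_d)$.* Let $\theta=\cosh(\ell^{-2})$. Form $\widetilde\mu$ by adding to $\mu$ a mass $\ell^5$ at each of the points $\pm\theta$. By (A.1) and (A.2),

$$
|q(\pm\theta)|\le2e^{d/\ell^2}\exp\Big(-\frac{2\delta}{\nu+\ell^{-2}}\Big)=O(e^{-\beta\sqrt\ell}).
$$

For large $\ell$, the new masses therefore add at most $\tau^2$ to the squared norm of $q$. By (4.2) and $\widetilde\mu\ge\mu$,

$$
\|q\|_{\widetilde\mu}^2\le\|q\|_\mu^2+\tau^2\le\cosh^2\sigma\,\min_{\deg v<d}\|q-v\|_{\widetilde\mu}^2.
$$

Let $\widetilde A$ and $b$ be associated with $\widetilde\mu$, and set $A=\widetilde A/\theta$, so that $F(A)=[-1,1]$. By Lemma 2.1(b), there is an $\varepsilon$-embedding for which $\omega_d(\lambda)$ is a multiple of $q(\theta\lambda)$. The sketched Ritz values then lie in $[-1/\theta,1/\theta]$.

Since $\theta-1\ge\ell^{-4}/2$, we have for large $\ell$

$$
\int(\lambda-1)(\lambda+\theta)^2\,d\widetilde\mu\ge4\theta^2\ell^5(\theta-1)-2(1+\theta)^2>0.
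$$

Thus the Rayleigh quotient of $A$ at $(A+I)b\in\mathcal K_d$ exceeds $1/\theta$. In the same way, the one at $(A-I)b$ is below $-1/\theta$. Hence $[-1/\theta,1/\theta]\subset F(\mathscr H_d)$, and there are no outliers.

*Step 4: the residual.* For $z_R\le z\le z_R+\ell^{-3}$, write $\theta z=\cosh x'$. Then $x\le x'\le x+O(\ell^{-2})$, so

$$
e^{dx'}=O(R^d),\qquad\frac2{\nu+x'}=\frac{\beta\ell}{1+\beta}+O(1).
$$

By (A.1) and (A.2),

$$
|q(\theta z)|\le2e^{dx'}\exp\Big(-\frac{2(\sigma-2\delta)}{\nu+x'}\Big)\le R^d\kappa^{-\frac\beta{1+\beta}\ell}e^{O(\sqrt\ell)}.
$$

Finally,

$$
\|r_d^{\rm sk}(z)\|=\frac{\|q\|_{\widetilde\mu}}{\sqrt{1+2\ell^5}\,|q(\theta z)|},\qquad\|q\|_{\widetilde\mu}\ge\frac\delta{\sinh\sigma},
$$

and (4.3) follows. ∎

### Proof of Theorem 5.1

For this matrix, $U_j(A)e_1=e_{j+1}$ for $j<n$, and $F(\mathscr H_d)=[-\cos t_d,\cos t_d]$ with $t_d=\pi/(d+1)$.

The integer $N\ge2$ is chosen in Step 3. Put

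$$
m=\frac1N,\qquad\vartheta_j=\frac{(2j+1)\pi}{2N},\quad0\le j<N.
$$

The constants $C_0$ and $C_1$ below are absolute, while constants implied by $O(\cdot)$ may depend on $N$. We let $D_0$ be a power of two that is sufficiently large in terms of $N$.

*Step 1: the polynomials.* For each power of two $D\ge D_0$, put $\nu=4\sqrt{m/D}$. We may assume $\nu\le m/2$ and $D\ge4N$. Define

$$
G=\exp\big(-m(k_\nu-k_m)\big),\qquad g_{D,j}(\zeta)=G(e^{-i\vartheta_j}\zeta)\,G(e^{i\vartheta_j}\zeta).
$$

The function $g_{D,j}$ has real Taylor coefficients, and $g_{D,j}(0)=1$.

For $|\zeta|<e^\nu$ we have $m\operatorname{Re}k_m\le m\coth(m/4)\le5$. Hence $|G|\le e^5$ and $|g_{D,j}|\le e^{10}$ there. On the closed unit disk, (A.1) gives $|g_{D,j}|\ge e^{-2-\sqrt{mD}}$.

Let $a_{D,j}$ be the Taylor polynomial of $g_{D,j}$ of degree at most $D/2$. On the closed unit disk, its remainder is at most $e^{10}\nu^{-1}e^{-2\sqrt{mD}}$. Consequently,

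$$
\max_{|\zeta|\le1}|a_{D,j}/g_{D,j}-1|=O\big(\sqrt D\,e^{-\sqrt{mD}}\big). \tag{A.3}
$$

For large $D_0$ we thus have $|a_{D,j}/g_{D,j}-1|\le1/2$ and $|a_{D,j}-g_{D,j}|\le1/N$ on this disk.

For $d<D_0$ set $q_d=U_d$. For $D\le d<2D$, let $j=d\bmod N$, write $a(\zeta)=a_{D,j}(\zeta)=\sum_ia_i\zeta^i$, and set $q_d=\sum_ia_iU_{d-i}$. Then $q_d$ has degree $d$, and

$$
q_d\Big(\frac{\zeta+\zeta^{-1}}2\Big)=\frac{\zeta^{-d-1}a(\zeta)-\zeta^{d+1}a(1/\zeta)}{\zeta^{-1}-\zeta}. \tag{A.4}
$$

*Step 2: the zeros of $q_d$ are simple and lie in $F(\mathscr H_d)$.* This is clear for $d<D_0$. Otherwise, let $\phi(t)=\operatorname{Im}\log a(e^{it})$, using the branch with $\log a(0)=0$. By (A.4),

$$
q_d(\cos t)=|a(e^{it})|\,\frac{\sin\big((d+1)t-\phi(t)\big)}{\sin t}.
$$

It suffices to show that $\phi(t_d)\ge0\ge\phi(\pi-t_d)$. Then $(d+1)t-\phi(t)$ takes all the values $\pi,2\pi,\dots,d\pi$ on $[t_d,\pi-t_d]$, which gives $d$ distinct zeros in $F(\mathscr H_d)$.

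Consider the odd, $2\pi$-periodic function

$$
\eta(t)=\operatorname{Im}(k_\nu-k_m)(e^{it})=\frac{\sin t}{\cosh\nu-\cos t}-\frac{\sin t}{\cosh m-\cos t}.
$$

As $\nu\to0$, it converges in $C^1$ on compact subsets of $(0,\pi)$ to

$$
\cot\frac t2\cdot\frac{\cosh m-1}{\cosh m-\cos t}.
$$

This limit is a product of two positive functions with negative derivatives. For large $D_0$, the derivative $\eta'$ is therefore at most a negative constant, depending only on $N$, on $[\pi/(4N),\pi-\pi/(4N)]$.

Put $\vartheta=\vartheta_j$ and $\vartheta'=\pi-\vartheta_j$. By (A.3),

$$
\begin{aligned}
\phi(t_d)&=m\big(\eta(\vartheta-t_d)-\eta(\vartheta+t_d)\big)+o(1/d),\\
-\phi(\pi-t_d)&=m\big(\eta(\vartheta'-t_d)-\eta(\vartheta'+t_d)\big)+o(1/d).
\end{aligned}
$$

The main terms are at least a positive multiple of $1/d$. Both expressions are thus positive when $D_0$ is large.

*Step 3: one embedding realizes all $q_d$.* The matrix

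$$
I+E=[q_0(A)e_1,\dots,q_{n-1}(A)e_1]
$$

is unit upper triangular. We bound $\|E\|$.

For $0<|t|\le\pi$ and $0\le r\le1$ we have $|1-re^{it}|\ge|t|/\pi$. This gives $|(k_\nu-k_m)(e^{it})|\le2\pi^2m/t^2$. Together with $|G|\le e^5$, it follows that

$$
|G(e^{it})-1|\le\frac{C_0}{1+N^2t^2},\qquad|t|\le\pi.
$$

Fix $D$ and put $\Delta_j(t)=a_{D,j}(e^{-it})-1$. Then

$$
|\Delta_j(t)|\le\frac1N+e^5\sum_\pm|G(e^{-i(t\pm\vartheta_j)})-1|.
$$

The $2N$ points $\pm\vartheta_j$ are spaced $\pi/N$ apart on the circle. Summing the preceding bounds, we obtain for all $t$ and $j$

$$
\sum_{i=0}^{N-1}|\Delta_i(t)|\le C_1,\qquad\sum_{i=0}^{N-1}|\Delta_j(t+2\pi i/N)|\le C_1. \tag{A.5}
$$

Identify a vector $v=(v_0,\dots,v_{n-1})^T$ with the function $\sum_dv_de^{idt}$ in $L^2(dt/2\pi)$. Suppose first that $v$ is supported on $D\le d<2D$, and split it as $v=\sum_jv^{(j)}$ according to $j=d\bmod N$. Then $Ev=\sum_j\Delta_jv^{(j)}$. The Cauchy–Schwarz inequality and the first bound in (A.5) give

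$$
|Ev|^2\le C_1\sum_j|\Delta_j|\,|v^{(j)}|^2.
$$

Each $|v^{(j)}|$ has period $2\pi/N$. When integrating, we may therefore replace $|\Delta_j|$ by the average of its $N$ translates, which is at most $C_1/N$. Hence $\|Ev\|^2\le C_1^2\|v\|^2/N$.

The image $Ev$ is supported on the indices in $[D/2,2D)$, and each index lies in at most two such ranges. The columns of $E$ with $d<D_0$ vanish. Altogether, $\|E\|^2\le2C_1^2/N$.

Choose $N=\max\{2,\lceil32C_1^2\varepsilon^{-2}\rceil\}$, so that $\|E\|\le\varepsilon/4$. Then $S=(I+E)^{-1}$ is an $\varepsilon$-embedding of $\mathbb R^n$. It satisfies $Sq_d(A)b=e_{d+1}$ and $S\mathcal K_d=\operatorname{span}\{e_1,\dots,e_d\}$. Hence $\omega_d$ is a multiple of $q_d$ for every $d<n$. With Step 2, this proves (a).

*Step 4: the unsketched error and the early steps.* From now on $N$ and $D_0$ are fixed, and $\ell\to\infty$. The multiple $\widehat f=\sinh(2Nx)f$ has the expansion

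$$
\widehat f=1+2\sum_{k\ge1}(-1)^kR^{-2Nk}T_{2Nk}.
$$

Since $n\ge\ell^2$, the terms with $2Nk\ge n$ contribute $o(1)$ to $\widehat f(A)e_1$ in norm. For the other terms we use $2T_i=U_i-U_{i-2}$. It follows that all entries of $\widehat f(A)e_1$ have modulus at most $1+o(1)$, and that

$$
\|\widehat f(A)e_1\|^2=(1+o(1))\,\frac\ell{4N}.
$$

For symmetric $A$, the Arnoldi error is at most twice the best uniform approximation error on $[-1,1]$. For $\widehat f$, it is therefore at most

$$
\frac{4R^{-d}}{1-R^{-2N}}=(1+o(1))\,\frac\ell N\,R^{-d}.
$$

Since $N\ge2$, this proves (5.1) for large $\ell$.

The first $\lfloor\sqrt\ell\rfloor$ entries of $\widehat f(A)e_1$ carry only a fraction $o(1)$ of its squared norm. Hence, for $d\le\sqrt\ell$, every vector in $\mathcal K_d$ has relative error at least $1-o(1)$. This gives (5.2) for these steps.

*Step 5: the later steps.* Let

$$
\sqrt\ell\le d\le\frac m{64x^2}. \tag{A.6}
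$$

For large $\ell$ this implies $D_0\le d\le n-2N$. Let $D$, $j$, $\nu$ and $a$ be the quantities of Step 1 that belong to $d$.

Write $f=1/Q$ and $f_d^{\rm sk}=p(A)b$. By the interpolation property, $1-Qp=q_dv$ for a polynomial $v$ of degree less than $2N$. Since $\|Q(A)\|\le3$ for large $\ell$,

$$
\|f(A)b-f_d^{\rm sk}\|\ge\tfrac13\|q_d(A)v(A)e_1\|. \tag{A.7}
$$

Put $\widetilde v(\zeta)=\zeta^{2N-1}v\big((\zeta+\zeta^{-1})/2\big)$, a polynomial of degree at most $4N-2$. By the identity $2T_kU_i=U_{i+k}+U_{i-k}$ for $i\ge k$, the coefficient of $U_{d+2N-1-i}$ in $q_dv$ is the $i$th coefficient of $a\widetilde v$. The norm on the right of (A.7) is therefore the Euclidean norm $\|a\widetilde v\|_2$ of these coefficients.

For $|\zeta|\le1/2$ we have $|a\widetilde v|\le2\|a\widetilde v\|_2$. On the same disk $|k_\nu-k_m|\le6$, so $|a|\ge e^{-12m}/2$. All norms on the polynomials of degree at most $4N-2$ are equivalent. Hence

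$$
\max_{|\zeta|\le1}|\widetilde v(\zeta)|=O\big(\|f(A)b-f_d^{\rm sk}\|\big). \tag{A.8}
$$

Now let $\zeta_*=R^{-1}e^{i\vartheta_j}$ and $z_*=(\zeta_*+\zeta_*^{-1})/2$. Then $Q(z_*)=0$, so $v(z_*)=1/q_d(z_*)$.

We estimate $q_d(z_*)$ from (A.4). By the Blaschke property, the second term of the numerator is no larger in modulus than the first. The denominator has modulus at least $2\sin(\pi/(2N))$. By (A.1),

$$
|q_d(z_*)|=O\big(R^d|g_{D,j}(\zeta_*)|\big)=O\Big(\exp\Big(dx-\frac{2m}{\nu+x}\Big)\Big).
$$

In the range (A.6), we have $x\le\frac18\sqrt{m/d}$ and $\nu\le4\sqrt{2m/d}$, so that $\nu+x\le6\sqrt{m/d}$. Therefore

$$
\frac{2m}{\nu+x}-dx\ge\Big(\frac13-\frac18\Big)\sqrt{md}\ge\frac15\sqrt{\frac dN}.
$$

Together with (A.8), this gives

$$
\|f(A)b-f_d^{\rm sk}\|\ge c_N\exp\Big(\frac15\sqrt{\frac dN}\Big),
$$

where $c_N>0$ depends only on $N$.

On the other hand, $\|f(A)b\|\le1/(\cosh(2Nx)-1)\le\ell^2$. Since $d\ge\sqrt\ell$, the relative error exceeds $1$ throughout the range (A.6) once $\ell$ is large.

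Finally, $x\le4/\ell$ for large $\ell$. The upper limit in (A.6) is thus at least $\ell^2/(1024N)\ge c\,\varepsilon^2\ell^2$ with an absolute constant $c>0$. This proves (5.2). ∎
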